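\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ca}{\mathcal{C}_\alpha}
\newcommand{\FAR}{\mathrm{FAR}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\SADD}{\mathrm{SADD}}
\newcommand{\tC}{\tilde{\tau}_C}
\newcommand{\tG}{\tilde{\tau}_G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Proof of Asymptotic Optimality in Quickest Change Detection
with Non-Stationary Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
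A theorem of Liang, Tartakovsky and Veeravalli is revisited. It states that
window-limited Cumulative Sum (CuSum) and generalized likelihood-ratio (GLR)
CuSum procedures are first-order minimax when the post-change observations are
independent but non-stationary. A short proof is given, in which the mean time
to false alarm is written as a sum over all change points. Estimating this sum
from above gives the universal lower bound on the delay, and estimating it from
below gives the false alarm guarantees of both procedures. No martingale,
optional sampling theorem, or selection of an unfavorable change point is
needed. Two regularity conditions that the original argument uses without
stating them are also examined. The first is shown to follow from the
conclusion of the theorem. Without the second, the optimality claim is shown to
be false, while the delay formula for the CuSum procedure is shown to remain
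true.
\end{abstract}

\begin{IEEEkeywords}
Quickest change detection, non-stationary observations, information bounds,
window-limited CuSum procedure, generalized likelihood ratio.
\end{IEEEkeywords}

\section{Introduction}

In quickest change detection, an observer watches a data stream whose law
changes at an unknown time, and must trade the delay in reacting against the
frequency of false alarms. With a mean time to false alarm of $1/\alpha$, the
best worst-case delay is typically the time needed to collect $|\log\alpha|$
units of Kullback--Leibler (KL) information. This paper gives a short proof of
that principle when the information need not grow linearly in time.

For independent and identically distributed (i.i.d.) observations,
Lorden~\cite{lorden} showed that the CuSum procedure of Page~\cite{page}
attains this delay. Lai~\cite{lai} treated dependent observations with linearly
growing information, including window-limited (WL) procedures and the delay
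measure of Pollak~\cite{pollak}. His lower bound first locates a block of time
with a small conditional probability of false alarm and then places the change
there. This method remains standard; see, e.g., Ram and Ramdas~\cite{ram}.
Yakir, Krieger and Pollak~\cite{ykp} proved first-order optimality for changes
in a normal regression function. Liang, Tartakovsky and Veeravalli~\cite{ltv}
allowed general independent observations with nonlinear information growth.
Their main result is the optimality of the WL-CuSum procedure (Theorem~II.3
there) and of its GLR version (Theorem~III.1 there).\footnote{Numbers of
statements and equations in \cite{ltv} refer to the arXiv version.} Their proof
imports a lemma to locate the block, applies Wald's likelihood ratio identity,
and uses optional sampling for two Shiryaev--Roberts martingales.

The closest later work is that of Huang, Lee and Xie~\cite{hlx} on mixture and
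plug-in procedures, which contains the case of known distributions. They state
the two regularity conditions called (A) and (B) below, and they streamline the
lower bound by changing measure at the deterministic end of a block. We take
both the conditions and this device from them. Their false alarm bound still
goes through an auxiliary Shiryaev--Roberts rule and optional sampling, and
they do not reprove the result for the GLR procedure.

Our proof rests on the identity
\begin{equation}\label{eq:id}
  \Eb_\infty[\tau]=\sum_{\nu\ge1}\Pb_\nu\{\tau\ge\nu\},
\end{equation}
where $\tau$ is any stopping time and $\Pb_\nu$ is the law with change point
$\nu$. The identity is elementary and not new. Its terms are the weights used
to average the delay over change points by Pollak and Tartakovsky~\cite{pt} and
by Polunchenko and Tartakovsky~\cite{polt}, and Yakir~\cite{yakir} used sums of
post-change measures to study false alarms. The view that a quick detector must
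also be quick to raise a false alarm appears, in qualitative form for i.i.d.\
data, in Ramdas~\cite[Sec.~2]{ramdas}. The point here is that \eqref{eq:id}
does the work of both the block lemma and the martingales. The upper bound on
the delay is the usual argument with independent blocks~\cite{lai,ltv}.

The contributions of this paper are the following.
\begin{enumerate}
\item We derive the universal lower bound and the false alarm bound of the
WL-CuSum procedure from \eqref{eq:id}, each in a few lines and in
non-asymptotic form.
\item We obtain the result for the WL-GLR-CuSum procedure by integrating the
same false alarm inequality over the parameter.
\item We show that the theorem of \cite{ltv}, read word for word, is false, so
that some added condition is unavoidable. Condition (A) excludes no model for
which the theorem is true, and condition (B) cannot be dropped.
\item We prove that without (B) the delay formula for the WL-CuSum procedure
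still holds, as does its optimality under a local false alarm constraint.
\end{enumerate}

Section~\ref{sec:known} contains the whole proof for known distributions, and
Section~\ref{sec:glr} treats unknown parameters. Sections~\ref{sec:ext}
and~\ref{sec:ex} concern the hypotheses and are not needed for the main result.
Section~\ref{sec:concl} concludes. Two lemmas are proved in the Appendix.

\section{Information Bound and Optimality of the CuSum Procedure}
\label{sec:known}

Under $\Pb_\nu$, the observations $X_1,X_2,\dots$ are independent, and $X_n$
has density $p_0$ if $n<\nu$ and density $p_{1,n,\nu}$ if $n\ge\nu$. Under
$\Pb_\infty$ there is no change. A procedure is a stopping time
$\tau\in\{1,2,\dots,\infty\}$ for the filtration $\F_n=\sigma(X_1,\dots,X_n)$.
Put $\FAR(\tau)=1/\Eb_\infty[\tau]$ and $\Ca=\{\tau:\FAR(\tau)\le\alpha\}$. The
delay measures of Lorden and Pollak are
\begin{align*}
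 \WADD(\tau)&=\sup_{\nu\ge1}\esssup\Eb_\nu[(\tau-\nu+1)^+\mid\F_{\nu-1}],\\
 \SADD(\tau)&=\sup_{\nu\ge1}\Eb_\nu[\tau-\nu+1\mid\tau\ge\nu],
\end{align*}
where the second supremum omits any $\nu$ with $\Pb_\nu\{\tau\ge\nu\}=0$.

The event $\{\tau\ge\nu\}$ lies in $\F_{\nu-1}$, so $\SADD\le\WADD$. Since
$\Pb_\nu$ and $\Pb_\infty$ agree on $\F_{\nu-1}$, we also have
\[
 u_\nu:=\Pb_\infty\{\tau\ge\nu\}=\Pb_\nu\{\tau\ge\nu\},
\]
and summing over $\nu$ gives \eqref{eq:id}. Throughout, $x=|\log\alpha|$, and
limits are taken as $\alpha\to0$ unless stated otherwise.

\subsection{Conditions on the Post-Change Model}

Write
\[
 \lambda_{n,k}=\sum_{i=k}^n\log\frac{p_{1,i,k}(X_i)}{p_0(X_i)},
 \qquad S_k(n)=\lambda_{k+n-1,k}.
\]
The growth function $g_\nu$ is a continuous nondecreasing map of $[0,\infty)$
onto itself with $g_\nu(n)=\Eb_\nu[S_\nu(n)]$ for integers $n\ge1$. Let
$g_\nu^{-1}(x)$ be the smallest solution $s$ of $g_\nu(s)=x$, and assume that
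\[
 h(x):=\sup_{\nu\ge1}g_\nu^{-1}(x)<\infty .
\]
This is the function denoted by $g^{-1}$ in \cite{ltv}. It is nondecreasing and
tends to infinity. Finite KL divergence implies absolute continuity, so
\begin{equation}\label{eq:cm}
 \Pb_k(E)=\Eb_\infty[e^{\lambda_{n,k}};E]\qquad\text{for }E\in\F_n,\ n\ge k.
\end{equation}

The hypotheses (11)--(13) of \cite{ltv} require, for all $\delta\in(0,1)$, that
\begin{gather}
 \log h(x)=o(x),\tag{C1}\\
 \lim_{n\to\infty}\ \sup_{\nu\ge1}\Pb_\nu\Big\{\max_{j\le n}S_\nu(j)
   \ge(1+\delta)g_\nu(n)\Big\}=0,\tag{C2}\\
 \lim_{n\to\infty}\ \sup_{t\ge\nu\ge1}\Pb_\nu\{S_t(n)
   \le(1-\delta)g_\nu(n)\}=0.\tag{C3}
\end{gather}
Two steps of the proof in \cite{ltv} need more than this. One replaces
$h((1\pm\delta)x)$ by $h(x)$ as $\delta\to0$. The other, in (24) there, applies
(C2) with a common growth function in place of $g_\nu$. The corresponding
conditions, labeled (G$'$) and (U) in \cite{hlx}, are
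\begin{gather}
 \lim_{\delta\downarrow0}\ \limsup_{x\to\infty}
   \frac{h((1+\delta)x)}{h(x)}=1,\tag{A}\\
 \inf_{\nu\ge1}g_\nu^{-1}(x)\sim h(x).\tag{B}
\end{gather}
By a change of variable, (A) also gives
$\lim_{\delta\downarrow0}\liminf_{x\to\infty}h((1-\delta)x)/h(x)=1$. Condition
(A) holds when $h$ is asymptotic to a multiple of a power or of a logarithm,
and (B) holds whenever $g_\nu$ does not depend on $\nu$.

\subsection{A Universal Lower Bound on the Delay}

We first estimate the sum in \eqref{eq:id} from above.

\begin{theorem}\label{thm:lower}
For an integer $n\ge1$ and a real $c$, let $\beta_\nu=\Pb_\nu\{S_\nu(n)>c\}$
and $\beta=\sup_\nu\beta_\nu$. Every procedure $\tau$ satisfies
\begin{equation}\label{eq:lower}
 \SADD(\tau)\ge n\big(1-\beta-ne^c\,\FAR(\tau)\big).
\end{equation}
Consequently, under (C1), (C2), (A) and (B), any procedures $\tau_\alpha$ with
$\FAR(\tau_\alpha)\le e^{-x+o(x)}$ satisfy
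$\SADD(\tau_\alpha)\ge(1-o(1))h(x)$.
\end{theorem}

\begin{proof}
We may assume that $D:=\SADD(\tau)<n(1-\beta)$. The event $\{\tau\ge\nu\}$ is
covered by
\[
 \{\tau\ge\nu+n\},\qquad\{\tau\ge\nu,\ S_\nu(n)>c\},\qquad
 \{\nu\le\tau<\nu+n,\ S_\nu(n)\le c\}.
\]
Under $\Pb_\nu$, the first event has probability at most $u_\nu D/n$ by
Markov's inequality, and the second has probability $u_\nu\beta_\nu$ by
independence. The third lies in $\F_{\nu+n-1}$, so \eqref{eq:cm} applies to it.
Hence
\begin{equation}\label{eq:one}
 (1-\beta_\nu-D/n)\,u_\nu\le e^c\,\Pb_\infty\{\nu\le\tau<\nu+n\}.
\end{equation}
Sum over $\nu$. Each outcome belongs to at most $n$ of the events on the right,
so $(1-\beta-D/n)\,\Eb_\infty[\tau]\le ne^c$, which gives \eqref{eq:lower}.

For the second claim, fix $\delta\in(0,1)$ and take
\[
 n=\Big\lfloor\inf_\nu g_\nu^{-1}((1-\delta)x)\Big\rfloor,\qquad
 c=(1-\delta^2)x .
\]
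By (B), $n\sim h((1-\delta)x)\to\infty$. Since $(1+\delta)g_\nu(n)\le c$ for
all $\nu$, (C2) gives $\beta\to0$. By (C1),
$ne^c\,\FAR(\tau_\alpha)\le h(x)e^{-\delta^2x+o(x)}\to0$. Thus
$\SADD(\tau_\alpha)\ge(1-o(1))h((1-\delta)x)$, and we let $\delta\downarrow0$
using (A).
\end{proof}

\subsection{Asymptotically Optimal Detection with Known Distributions}

The WL-CuSum procedure with threshold $b>0$ and window $m\le\infty$ is
\[
 \tC(b)=\inf\Big\{n\ge1:\max_{\max(1,n-m)\le k\le n}\lambda_{n,k}\ge b\Big\}.
\]
The window $m=m_\alpha$ is subject to the standing requirement (30) of
\cite{ltv}, namely
\begin{equation}
 \liminf_{\alpha\to0}\ m_\alpha/h(x)>1.\tag{W}
\end{equation}
To control false alarms, we estimate the sum in \eqref{eq:id} from below.

\begin{lemma}\label{lem:fa}
Every procedure $\tau$ satisfies
\begin{equation}\label{eq:fa}
 \Eb_\infty[\tau]\ge
 \Eb_\infty\Big[\sum_{k=1}^{\tau}e^{\lambda_{\tau,k}};\ \tau<\infty\Big].
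\end{equation}
In particular, $\FAR(\tC(b))\le e^{-b}$ for every window.
\end{lemma}

\begin{proof}
By \eqref{eq:id} and \eqref{eq:cm},
\[
 \Eb_\infty[\tau]\ge\sum_{k\ge1}\sum_{n\ge k}\Pb_k\{\tau=n\}
 =\sum_{n\ge1}\Eb_\infty\Big[\sum_{k=1}^ne^{\lambda_{n,k}};\ \tau=n\Big].
\]
If $\tC(b)$ has finite mean under $\Pb_\infty$, it stops almost surely, and
when it stops one term of the sum in \eqref{eq:fa} is at least $e^b$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $N$ be an integer with $1\le N\le m+1$, and suppose that
$\gamma:=\sup_{t\ge\nu\ge1}\Pb_\nu\{S_t(N)<b\}<1$. Then
\begin{equation}\label{eq:upper}
 \WADD(\tC(b))\le N/(1-\gamma).
\end{equation}
Consequently, under (C3), (A) and (W), if $b_\alpha\sim x$ then
$\WADD(\tC(b_\alpha))\le(1+o(1))h(x)$.
\end{theorem}

\begin{proof}
If $\tC(b)\ge\nu+\ell N$, then $S_{\nu+jN}(N)<b$ for $0\le j<\ell$. These sums
are independent of each other and of $\F_{\nu-1}$, so
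\begin{equation}\label{eq:geo}
 \Pb_\nu\{\tC(b)\ge\nu+\ell N\mid\F_{\nu-1}\}\le\gamma^\ell,\qquad\ell\ge0.
\end{equation}
The conditional mean delay is therefore at most $N\sum_{\ell\ge0}\gamma^\ell$.

Now take $N=\lceil h((1+\delta)x)\rceil$. For each sufficiently small
$\delta>0$, (A) and (W) give $N\le m_\alpha+1$ eventually. Since
$g_\nu(N)\ge(1+\delta)x$, eventually $b_\alpha\le(1-\delta/2)g_\nu(N)$ for all
$\nu$, so $\gamma\to0$ by (C3). Apply \eqref{eq:upper} and let
$\delta\downarrow0$ using (A).
\end{proof}

The main result, Theorem~II.3 of \cite{ltv}, follows at once.

\begin{theorem}\label{thm:main}
Assume (C1)--(C3), (A), (B) and (W), and let $b_\alpha\sim|\log\alpha|$. Then
\[
 \inf_{\tau\in\Ca}\SADD(\tau)\sim\inf_{\tau\in\Ca}\WADD(\tau)
 \sim\SADD(\tC(b_\alpha))\sim\WADD(\tC(b_\alpha))\sim h(|\log\alpha|).
\]
Moreover, $\tC(b_\alpha)\in\Ca$ whenever $b_\alpha\ge|\log\alpha|$.
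\end{theorem}

\begin{proof}
Lemma~\ref{lem:fa} gives the last claim. It also shows that
Theorem~\ref{thm:lower} applies to $\tC(b_\alpha)$, as it does to any choice of
$\tau_\alpha\in\Ca$. So all four delays are at least $(1-o(1))h(x)$.
Theorem~\ref{thm:upper} gives the matching upper bound for $\tC(b_\alpha)$ and,
applied to $\tC(x)\in\Ca$, for the two infima.
\end{proof}

\begin{example}
The finite-sample bounds can give more than the first order. In the Gaussian
model with exponentially growing mean \cite[Example~II.1]{ltv}, $g_\nu=g$ does
not depend on $\nu$, $g(n+1)/g(n)\to e^{2\theta}>1$, and $h(x)=O(\log x)$.
Under $\Pb_\nu$, for $t\ge\nu$, the sum $S_t(n)$ has variance $2g(n)$ and mean
at least $g(n)$, with equality for $t=\nu$. Take $n=\lfloor h(x)\rfloor-1$,
$c=e^{-\theta}x$, $N=\lceil h(x)\rceil+1$ and $b=x$. Chebyshev's inequality
gives $\beta,\gamma=O(1/x)$. By \eqref{eq:lower} and \eqref{eq:upper}, all four
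delays in Theorem~\ref{thm:main} are then within $2+o(1)$ of $h(x)$.
\end{example}

\section{Asymptotically Optimal Detection with Parametric Uncertainty}
\label{sec:glr}

Now let the post-change densities $p^\theta_{1,n,k}$ depend, jointly
measurably, on a parameter in a bounded open set $\Theta\subset\mathbb{R}^d$ of
volume $|\Theta|$. An index $\theta$ marks the quantities of
Section~\ref{sec:known} for the model with that parameter. Given compact sets
$\Theta_b\nearrow\Theta$, the WL-GLR-CuSum procedure is
\[
 \tG(b)=\inf\Big\{n\ge1:\max_{\max(1,n-m)\le k\le n}\
 \sup_{\theta\in\Theta_b}\lambda^\theta_{n,k}\ge b\Big\}.
\]
As in \cite{ltv}, the supremum is attained at a point $\hat\theta_{n,k}$, and
we make the following smoothness assumption (Assumption~III.1 there).

\begin{assumption}\label{as:smooth}
For some $\eps>0$ there are events $G_b$ with
$\Pb_\infty(G_b)\ge1-\xi_b\to1$ as $b\to\infty$, on which
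\begin{equation}\label{eq:hess}
 \big\|\nabla^2_\theta\lambda^\theta_{n,k}\big\|_{\mathrm{op}}\le2b^\eps
 \quad\text{whenever }\|\theta-\hat\theta_{n,k}\|<b^{-\eps/2},
\end{equation}
for all $k\le n\le k+m$.
\end{assumption}

The assumption presupposes that the model is defined on these balls, so we take
them to lie in $\Theta$. (The proof in \cite{ltv} takes them to lie in
$\Theta_b$.) If they lie only in a larger bounded set on which the model is
defined, its volume replaces $|\Theta|$ in the next lemma. Let $C_d$ be the
volume of the unit ball.

\begin{lemma}\label{lem:glr}
Under Assumption~\ref{as:smooth}, for all large $b$,
\[
 \FAR(\tG(b))\le(1-\xi_b)^{-1}\,|\Theta|\,C_d^{-1}\,b^{\eps d/2}e^{1-b}.
\]
\end{lemma}

The proof, given in the Appendix, integrates \eqref{eq:fa} over $\theta$. Since
$|\Theta_b|\to|\Theta|$, the threshold of \cite{ltv}, which is the large root
of $|\Theta_b|C_d^{-1}b^{\eps d/2}e^{1-b}=\alpha$, gives
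$\FAR\le\alpha(1+o(1))$. The threshold $x+\eps d\log x$ gives $\FAR\le\alpha$
for small $\alpha$. Both thresholds are asymptotic to $x$.

\begin{theorem}\label{thm:glr}
Let Assumption~\ref{as:smooth} hold and let $b_\alpha\sim|\log\alpha|$. For
every $\theta\in\Theta$ at which (C1)--(C3), (A), (B) and (W) hold,
\[
 \SADD_\theta(\tG(b_\alpha))\sim\WADD_\theta(\tG(b_\alpha))
 \sim h_\theta(|\log\alpha|),
\]
and the infima of $\SADD_\theta$ and $\WADD_\theta$ over $\Ca$ have the same
asymptotics.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:glr} and Theorem~\ref{thm:lower} give the lower bound. Once
$\theta\in\Theta_{b_\alpha}$, the procedure stops no later than the WL-CuSum
procedure tuned to $\theta$, so Theorem~\ref{thm:upper} gives the upper bound.
The claim about the infima is part of Theorem~\ref{thm:main}.
\end{proof}

\section{Extension to Growth that Depends on the Change Point}
\label{sec:ext}

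When (B) fails, optimality in $\Ca$ can fail too (Example~\ref{ex:B}). We show
here that the rest of Theorem~\ref{thm:main} survives, and that optimality is
restored if false alarms are constrained at every time. For $q\in(0,1)$ let
\[
 \mathcal{H}_q=\big\{\tau:\Pb_\infty\{\tau=t\}\le q\,\Pb_\infty\{\tau\ge t\}
 \text{ for all }t\ge1\big\}.
\]
This is the one-step case of the local constraint discussed in
\cite[Sec.~IV]{ltv}. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:haz}
In the setting of Theorem~\ref{thm:upper}, suppose that $\gamma\le1/4$ and
$8N^2\le e^b$. Then $\tC(b)\in\mathcal{H}_q$ with $q=4Ne^{-b}$.
\end{lemma}

\begin{theorem}\label{thm:ext}
Assume (C1)--(C3), (A) and (W), and let $b_\alpha\sim x$. Then
\[
 \inf_{\tau\in\mathcal{H}_\alpha}\SADD(\tau)
 \sim\inf_{\tau\in\mathcal{H}_\alpha}\WADD(\tau)
 \sim\SADD(\tC(b_\alpha))\sim\WADD(\tC(b_\alpha))\sim h(x).
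\]
The choice $b_\alpha=x+\log(4h(2x)+4)$ satisfies $b_\alpha\sim x$ and puts
$\tC(b_\alpha)$ in $\mathcal{H}_\alpha$ for small $\alpha$.
\end{theorem}

\begin{proof}
Take $N\le h(2x)+1$ as in the proof of Theorem~\ref{thm:upper}, so that
$\gamma\to0$. By (C1), Lemma~\ref{lem:haz} applies for small $\alpha$, with
$q=e^{-x+o(x)}$. For the stated threshold we have $b_\alpha\sim x$ by (C1), and
$q\le\alpha$. All the upper bounds now follow from Theorem~\ref{thm:upper}.

For the lower bounds, let $\tau\in\mathcal{H}_q$ with $q=e^{-x+o(x)}$. Then
$u_\nu>0$ and $\Pb_\infty\{\nu\le\tau<\nu+n\}\le nq\,u_\nu$. Inequality
\eqref{eq:one} holds whenever $D$ is finite, so
$\SADD(\tau)\ge n(1-\beta_\nu-ne^cq)$ for each single $\nu$. Fix
$\delta\in(0,1)$, let $c=(1-\delta^2)x$, and choose $\nu$ such that
\[
 n:=\lfloor g_\nu^{-1}((1-\delta)x)\rfloor\ge h((1-\delta)x)-2 .
\]
Then $\beta_\nu\to0$ by (C2) and $ne^cq\to0$ by (C1). Let $\delta\downarrow0$
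using (A).
\end{proof}

\section{Necessity of the Conditions}
\label{sec:ex}

Theorem~II.3 of \cite{ltv} is printed without (A) and (B), and it restates the
window requirement as $m_\alpha\ge h(x)(1+o(1))$. We account for these three
differences in turn.

\subsection{Regularity of the Growth Function}

The conclusion of the theorem implies (A). Indeed, if (A) fails, there are
$\eta>0$ and $x_j\uparrow\infty$ such that $y_j=(1+1/j)x_j$ satisfies
$h(y_j)\ge(1+\eta)h(x_j)$. The procedures $\tC(y_j)$ with windows
$\lceil2h(y_j)\rceil$ are covered by the theorem both along
$|\log\alpha|=x_j$ and along $|\log\alpha|=y_j$. Their delays cannot be
asymptotic to both $h(x_j)$ and $h(y_j)$.

\subsection{Uniformity in the Change Point}

\begin{example}\label{ex:B}
Let $p_0=\mathcal{N}(0,1)$ and $p_{1,n,\nu}=\mathcal{N}(2\sqrt n,1)$. Then
$g_\nu(n)=n(n+2\nu-1)$ and $h(x)=g_1^{-1}(x)\sim\sqrt x$, so (C1) and (A) hold.
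Under $\Pb_\nu$, for $t\ge\nu$, the sum $S_t(n)$ has mean
$g_t(n)\ge g_\nu(n)\ge n^2$ and variance $2g_t(n)$. Kolmogorov's inequality
bounds the probabilities in (C2) and (C3) by $2/(\delta n)^2$, so these
conditions hold as well.

Consider $\tau^*=\inf\{n:X_n\ge\sqrt n\}$. We have
\[
 \Pb_\infty\{\tau^*=\infty\}\ge\prod_{n\ge1}(1-e^{-n/2})>0,
\]
so for every $\alpha$ the bounded rule $\min(\tau^*,M)$ lies in $\Ca$ when $M$
is large. Each post-change observation exceeds its level with probability at
least $1/2$. Hence $\inf_{\tau\in\Ca}\WADD(\tau)\le2$ for all $\alpha$. By
Theorem~\ref{thm:ext}, the delay of the WL-CuSum procedure is asymptotic to
$\sqrt x$, so that procedure is not optimal.
\end{example}

\subsection{Size of the Window}

\begin{example}
Condition (W) cannot be relaxed to $m_\alpha\sim h(x)$. Let
$p_0=\mathcal{N}(0,1)$ and $p_{1,n,\nu}=\mathcal{N}(\sqrt2,1)$, so that
$h(x)=x$. Take $b=x$ and $m+1=\lfloor b-b^{3/4}\rfloor$. Under $\Pb_1$, each
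sum in the window is Gaussian with mean at most $b-b^{3/4}$ and variance at
most $2b$. It therefore reaches $b$ with probability at most
$e^{-\sqrt b/4}$. A union bound gives
$\Pb_1\{\tC(b)\le b^2\}\le b^3e^{-\sqrt b/4}\to0$, so the delay is at least
$(1-o(1))x^2$.
\end{example}

\section{Conclusion}
\label{sec:concl}

We gave a short proof of the first-order optimality of the WL-CuSum and
WL-GLR-CuSum procedures for non-stationary post-change observations. The
universal lower bound and the false alarm guarantees are estimates of the
single sum \eqref{eq:id} from its two sides. The growth conditions enter only
in the choice of $n$, $c$ and $N$ in two finite-sample inequalities. We also
showed that the two conditions left implicit in \cite{ltv} cannot be omitted,
and that the delay formula for the WL-CuSum procedure needs only the first.

\appendix

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:glr}}]
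Write $\tau=\tG(b)$ and $r=b^{-\eps/2}$. We may assume that
$\Eb_\infty[\tau]<\infty$. At time $\tau$, some $k$ in the window has
$\lambda^{\hat\theta}_{\tau,k}\ge b$, where $\hat\theta=\hat\theta_{\tau,k}$.
On $G_b$, let $a$ be the gradient of $\lambda^\theta_{\tau,k}$ at $\hat\theta$.
For $\|v\|<r$, Taylor's theorem and \eqref{eq:hess} give
\[
 \exp\big(\lambda^{\hat\theta+v}_{\tau,k}\big)
 \ge\exp(b+a\cdot v-b^\eps r^2)\ge e^{b-1}(1+a\cdot v).
\]
The linear term integrates to zero over the ball, so the gradient need not
vanish. (Symmetry is used in the same way, for a delay estimate, in
\cite[Lemma~2]{hlx}.) Now \eqref{eq:fa} holds for each $\theta$ with the same
stopping time $\tau$. Integrating it over $\Theta$ gives
\[
 |\Theta|\,\Eb_\infty[\tau]\ge
 \Eb_\infty\Big[\sum_{k=1}^\tau\int_\Theta
 e^{\lambda^\theta_{\tau,k}}\,\mathrm{d}\theta\Big]
 \ge(1-\xi_b)\,C_d\,r^d\,e^{b-1}.\qedhere
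\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:haz}}]
Write $\tau=\tC(b)$. We prove $\Pb_\infty\{\tau=t\}\le q\,u_t$ by induction on
$t$. For $k\le t$ put $\ell=\lfloor(t-k)/N\rfloor$. Since
$(1-q)^N\ge1-Nq\ge1/2$, the claim at the times before $t$ gives
\[
 u_t\ge(1-q)^{t-k}u_k\ge2^{-\ell-1}u_k .
\]
Integrating \eqref{eq:geo} with $\nu=k$ over $\{\tau\ge k\}$ then yields
\[
 \Pb_k\{\tau=t\}\le4^{-\ell}u_k\le2^{1-\ell}u_t .
\]
On $\{\tau=t\}$ some $k\le t$ has $\lambda_{t,k}\ge b$, and each value of
$\ell$ arises from at most $N$ values of $k$. Hence, by \eqref{eq:cm},
\[
 e^b\,\Pb_\infty\{\tau=t\}\le\sum_{k=1}^t\Pb_k\{\tau=t\}
 \le Nu_t\sum_{\ell\ge0}2^{1-\ell}=4Nu_t .\qedhere
\]
\end{proof}

\end{document}
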